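# Negotiating a Relational World up to Mutual Embedding Requires Monadic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini's paradigm of meaning negotiation has two criteria of agreement. For agents who each hold one countable structure, the weaker says that their structures satisfy the same existential sentences. The stronger says that each structure embeds in the other. We study how much the first leaves undecided about the second.

Let $\mathcal W$ be a countably infinite structure in a countable relational vocabulary, and consider the countable structures with its existential theory. If $\mathcal W$ is not monadically stable, they fall into uncountably many classes under mutual embedding, and these classes have no Borel classification by countable structures. If $\mathcal W$ is not monadically NIP, continuum many of them are pairwise non-embeddable. For $\aleph_0$-categorical $\mathcal W$ the criterion is exact: the classes are countable in number, and the associated negotiation game can be won, just in case $\mathcal W$ is monadically stable.

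## 1 Introduction

In the paradigm of [Ago02], two agents exchange literals about structures that they keep private. They *m-coordinate* if each finite part of what one says can be satisfied in the other's background. They *ef-coordinate* if the whole of it can. The paradigm rests on the first criterion, since a finite part is all that an agent ever hears. This raises a basic question. Once two agents agree on everything finite, can they negotiate the rest?

The question has a counterpart in the theory of relations. In a finite relational vocabulary, agreement on everything finite means having the same *age*, that is, the same finite substructures up to isomorphism. Full agreement means mutual embeddability. The number of countable structures of a given age up to mutual embedding is discussed in [LPSW21, §8], and Braunfeld and Laskowski propose to classify ages by this number [BL22a, §8]. For negotiation, what matters is whether the number is countable.

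We connect this problem with two dividing lines of model theory. In any countable relational vocabulary, the number can be countable only for monadically stable structures. It can be less than the continuum only for monadically NIP structures (Theorem (7)). For $\aleph_0$-categorical structures the first condition is also sufficient (Corollary (8)). This determines which Fraïssé classes in a finite relational vocabulary give a countable number. We do not obtain a full classification of arbitrary ages.

Section 2 describes the game informally, and Section 3 gives the definitions and the main theorem. Section 4 proves a thinning lemma, which Sections 5 and 6 use for the two lower bounds. Section 7 treats $\aleph_0$-categorical structures. Sections 8 and 9 discuss earlier work and remaining questions.

## 2 A Game for Residual Meaning

We specialize the source–seeker game of [Ago02, §2]. Both players know a structure $\mathcal W$. The source is given a countable structure that no finite set of literals distinguishes from $\mathcal W$. She names its elements and reveals its literals one at a time. After each literal the seeker conjectures a structure. They win if his conjectures settle on a structure that embeds in hers and in which hers embeds.

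The players may cooperate. They may fix any code in advance, and the source may use the order of her literals to send signals. Neither has to be computable.

Suppose that $\mathcal W$ is an equivalence relation with infinitely many infinite classes. Up to mutual embedding, the source's structure is determined by its number of infinite classes. She can signal that number, so the players win. If $\mathcal W$ is an infinite linear order, she might hold any countably infinite ordinal. The seeker has only countably many conjectures available, so they lose.

For general $\mathcal W$, it is not enough to find many different configurations compatible with $\mathcal W$. Each must be accompanied by copies of *all* the finite pieces of $\mathcal W$, and an embedding may hide the configuration among those copies. Most of our work goes into preventing this.

## 3 The Paradigm

**Notation.** We write $N$ for the natural numbers. The vocabulary $\mathcal L$ is countable and has only relation symbols, besides equality. A *world* is a countably infinite $\mathcal L$-structure. We write $\mathcal A\le\mathcal B$ if $\mathcal A$ is isomorphic to an induced substructure of $\mathcal B$, and $\mathcal A\approx\mathcal B$ if $\mathcal A\le\mathcal B\le\mathcal A$. We write $\mathcal A\equiv_\exists\mathcal B$ if the two satisfy the same existential sentences. A tuple is sometimes identified with the set of its entries. Standard descriptive set theory is taken from [Kec95].

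### 3.1 Two criteria of agreement

We recall the notions of [Ago02] that we need. *SEQ* is the set of finite sequences of literals in the variables $v_0,v_1,\dots$. An *environment for* $\mathcal A$ is an infinite sequence listing exactly the literals true in $\mathcal A$ under some surjective assignment. An agent produces each literal as a function of the other agent's earlier literals.

Consider agents based on single worlds $\mathcal A$ and $\mathcal B$. Both criteria require that, after finite initial parts are deleted, their outputs are environments for $\mathcal A$ and $\mathcal B$. For m-coordination, every finite initial segment of either environment must be satisfiable in the other world. For ef-coordination, each whole environment must be. As in [Ago02, §3.1], a satisfying assignment need not be surjective.

(1) PROPOSITION: Some agents based on $\mathcal A$ and $\mathcal B$ m-coordinate iff $\mathcal A\equiv_\exists\mathcal B$. Some such agents ef-coordinate iff $\mathcal A\approx\mathcal B$.

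*Proof:* An assignment satisfying an environment for $\mathcal A$ in $\mathcal B$ amounts to an embedding of $\mathcal A$ in $\mathcal B$. All finite segments of the environment are satisfiable in $\mathcal B$ iff every existential sentence true in $\mathcal A$ is true in $\mathcal B$. This gives necessity. For sufficiency, let each agent recite an environment in which every literal is repeated infinitely often. ∎

### 3.2 Negotiable worlds

(2) DEFINITION: Let $\mathbf K(\mathcal W)$ be the class of worlds $\mathcal A\equiv_\exists\mathcal W$. Its $\approx$-classes are the *readings* of $\mathcal W$. We call $\mathcal W$ *negotiable* if there is a seeker $\Psi:SEQ\to\mathbf K(\mathcal W)$ such that every $\mathcal A\in\mathbf K(\mathcal W)$ has an environment along which $\Psi$ stabilizes to a world $\approx\mathcal A$.

A weaker demand is that agents can convert their descriptions into ones that agree up to isomorphism.

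(3) DEFINITION: A *normal form* for $\mathcal W$ is a Borel map $\nu$ from environments for members of $\mathbf K(\mathcal W)$ to structures on $N$, in some countable vocabulary, such that $\nu(e)\cong\nu(e')$ iff $e$ and $e'$ are for worlds in the same reading.

(4) PROPOSITION: $\mathcal W$ is negotiable iff it has countably many readings. In that case it has a normal form.

*Proof:* A seeker has countable range, which gives one direction. Conversely, let $\mathcal A_0,\mathcal A_1,\dots$ represent the readings. For a world in the $n$th reading, use an environment beginning with $n$ copies of $v_0\doteq v_0$ followed by $v_1\doteq v_1$. The seeker reads off $n$ and answers $\mathcal A_n$.

The environments for members of $\mathbf K(\mathcal W)$ form a Borel set, which the readings partition into analytic sets. If there are countably many, each is Borel by Souslin's theorem. Send the $n$th to a structure coding $n$. ∎

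### 3.3 Dividing lines

(5) DEFINITION: A first-order formula $\psi(\bar x,\bar y)$ has the *order property* in a structure if for every $n$ there are tuples $\bar a_i,\bar b_i$ $(i<n)$ with $\psi(\bar a_i,\bar b_j)$ iff $i<j$. It has the *independence property* if for every $n$ there are $\bar b_i$ $(i<n)$ and $\bar a_Z$ $(Z\subseteq n)$ with $\psi(\bar a_Z,\bar b_i)$ iff $i\in Z$.

A world $\mathcal W$ is *monadically stable* (respectively, *monadically NIP*) if no formula has the order (respectively, independence) property in any expansion by unary predicates of any model of $\mathrm{Th}(\mathcal W)$.

We use three known results about these notions.

(6) FACT:

a. [BS85]; see also [Sim21]. If $\mathcal W$ is not monadically NIP, this is witnessed by finitely many unary predicates and a formula $\psi(x,y)$ in two single variables.

b. [BL22b]. If $\mathcal W$ is monadically NIP and no quantifier-free formula has the order property in $\mathcal W$, then $\mathcal W$ is monadically stable.

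c. [Lac92, Bod24]. Let $\mathcal H$ be the least class of permutation groups that contains the group on one point and is closed under two operations: the direct product, acting on the disjoint union of the domains, and $H\mapsto H\wr\mathrm{Sym}(N)$, acting on countably many copies of the domain. If $\mathcal W$ is $\aleph_0$-categorical and monadically stable, some subgroup of $\mathrm{Aut}(\mathcal W)$ is isomorphic, as a permutation group, to a member of $\mathcal H$.

Here is the main result.

(7) THEOREM: Let $\mathcal W$ be a world in a countable relational vocabulary.

a. If $\mathcal W$ is not monadically stable, it has no normal form. Hence it has uncountably many readings and is not negotiable.

b. If $\mathcal W$ is not monadically NIP, then $\mathbf K(\mathcal W)$ contains $2^{\aleph_0}$ worlds none of which embeds in another.

c. If $\mathcal W$ is $\aleph_0$-categorical and monadically stable, it has countably many readings.

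(8) COROLLARY: For an $\aleph_0$-categorical world in a countable relational vocabulary, the following are equivalent: being negotiable, having countably many readings, having a normal form, and being monadically stable. If in addition no quantifier-free formula has the order property, the number of readings is countable or $2^{\aleph_0}$.

The corollary follows from (4), (6)b and (7).

### 3.4 Three examples

The following examples show why the theorem has its present form.

(9) *Example:* An infinite linear order has exactly $\aleph_1$ readings [Lav71]. So ZFC does not allow "uncountably many" in (7)a to be replaced by "continuum many."

(10) *Example:* Take the disjoint union of infinitely many copies of each finite directed path with vertices coloured 0 or 1. It has bounded degree, and so is monadically stable. Adding an infinite path coloured by $z\in2^N$ preserves the existential theory. The result for $z$ embeds in the result for $z'$ only if $z$ is a tail of $z'$. There are thus $2^{\aleph_0}$ readings, and categoricity cannot be dropped from (7)c.

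(11) *Example:* A countably infinite vector space over the two-element field, with addition as a function symbol, has one reading and is not monadically NIP. So the restriction to relation symbols is needed.

## 4 Thinning a World

In Sections 4–6 we work inside a structure $\mathcal U$ whose $\mathcal L$-reduct is elementarily equivalent to $\mathcal W$. Subsets of its domain $U$ are treated as induced $\mathcal L$-structures. Unless otherwise stated, *formula* now means a quantifier-free $\mathcal L$-formula, possibly with parameters.

(12) DEFINITION: A set $X\subseteq U$ is *full* if $X\equiv_\exists\mathcal W$. A formula $\theta(\bar y)$, with $\bar y$ nonempty, *recurs in* $X$ if for every finite $F$ it has a solution with all entries in $X\setminus F$.

Supersets of full sets are full, and so are their images under embeddings into $\mathcal U$. Finite changes to $X$ do not affect recurrence. If $\theta$ does not recur in $X$, some finite subset of $X$ meets all its solutions in $X$.

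(13) LEMMA: Let $B,G\subseteq U$ be countable, with $B$ full, and let $K\subseteq B$ be finite. There is a set $S$ with $K\subseteq S\subseteq B$ such that:

a. $S\cup G$ is full;

b. for every full $X\subseteq S\cup G$, each formula over $B\cup G$ that recurs in $S$ also recurs in $X\cap S$.

*Proof:* Call $Y\subseteq B$ *adequate* if $Y\cup G$ is full. List the formulas over $B\cup G$ as $\theta_n$, and the existential sentences true in $\mathcal W$ as $\sigma_n$. We build decreasing adequate sets $Y_n$ and increasing finite sets $K_n\subseteq Y_n$, starting from $Y_0=B$ and $K_0=K$.

If $\theta_n$ fails to recur in some adequate $Y\subseteq Y_n$, choose one and put $Y_{n+1}=Y\cup K_n$. Otherwise put $Y_{n+1}=Y_n$. Then choose a finite $K_{n+1}$ with $K_n\subseteq K_{n+1}\subseteq Y_{n+1}$ and $K_{n+1}\cup G\models\sigma_n$.

Let $S=\bigcup_nK_n$. Clause a holds, and $S\subseteq Y_n$ for every $n$. Suppose that $\theta_n$ recurs in $S$. Then it recurs in $Y_{n+1}$, so the second alternative was taken at step $n$. If $X\subseteq S\cup G$ is full, then $X\cap S$ is an adequate subset of $Y_n$. Hence $\theta_n$ recurs in $X\cap S$. ∎

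Informally, $S$ supplies the finite pieces of $\mathcal W$, and no full subset can avoid anything that $S$ does infinitely often.

## 5 Worlds with Order

A linear order is *scattered* if it contains no copy of $\mathbb Q$. A countable scattered order has only countably many initial segments [Ros82]. The scattered subsets of $\mathbb Q$ form a complete coanalytic, hence non-Borel, subset of $2^{\mathbb Q}$ [Kec95, §33].

(14) THEOREM: Suppose that a quantifier-free formula has the order property in $\mathcal W$. There is a Borel assignment of worlds $M_I\in\mathbf K(\mathcal W)$ to infinite sets $I\subseteq\mathbb Q$ such that $M_I\approx M_{\mathbb Q}$ iff $I$ is not scattered. Consequently $\mathcal W$ has no normal form.

The idea is that an embedding into a scattered world must confuse two real numbers. Lemma (13) turns this confusion into a contradiction.

*Proof of Theorem (14):* Concatenate the two tuples in the definition of the order property, and apply Ramsey's theorem and compactness. We obtain $\mathcal U\succ\mathcal W$, a sequence $(\bar d_i:i\in\mathbb Q)$ indiscernible over $\mathcal W$, and a formula $\varphi$ with $\varphi(\bar d_i,\bar d_j)$ iff $i<j$.

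Let $K$ be the set of values of the coordinates that are constant along the sequence, and let $B=\mathrm{dom}(\mathcal W)\cup K$. Delete those coordinates from the tuples and regard them as parameters of $\varphi$. The remaining tuples are nonempty and indiscernible over $B$. Indiscernibility also makes them pairwise disjoint and disjoint from $B$.

Put $G_I=\bigcup_{i\in I}\bar d_i$. Obtain $S$ from Lemma (13) applied to $B$, $G_{\mathbb Q}$ and $K$. For infinite $I$ let $M_I=S\cup G_I$. Increasing maps between index sets induce embeddings that fix $S$. So every $M_I$ is full, and $M_I\approx M_{\mathbb Q}$ when $I$ is not scattered.

Suppose now that $I$ is scattered and $f:M_{\mathbb Q}\to M_I$ is an embedding. For each real $\xi$ choose rationals $q^\xi_n$ increasing strictly to $\xi$. Each element of $G_I$ is specified by an index $i\in I$ and a position in $\bar d_i$. After passing to a subsequence, the following do not depend on $n$:

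1. which coordinates of $f(\bar d_{q^\xi_n})$ lie in $S$;
2. the positions specifying the other coordinates;
3. the order type of the tuple of their indices.

Write $f(\bar d_{q^\xi_n})=\bar s^\xi_n\bar g^\xi_n$, grouping the coordinates in $S$ and those in $G_I$. These tuples are pairwise disjoint as $n$ varies, so each index occurs only finitely often. We may therefore assume that the index of each coordinate of $\bar g^\xi_n$ is strictly monotone in $n$. This determines one more datum:

4. for each such coordinate, the initial segment of $I$ consisting of the points eventually below its index.

There are only countably many possibilities for 1–4. Choose $\xi<\eta$ with the same data, and rationals $a<\xi<b<\eta$. Consider
$$\theta(\bar x)=\varphi(\bar d_a,\bar x)\wedge\neg\varphi(\bar d_b,\bar x).$$
It holds of $\bar d_{q^\xi_n}$ for large $n$. Let $J=\mathbb Q\cap(b,\infty)$. Since $\bar d_a$ and $\bar d_b$ have the same type over $M_J$, the formula has no solution in $M_J$. Let $\theta^f$ result from applying $f$ to its parameters. Then $\theta^f$ has no solution in the full set $X=f(M_J)$.

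By 2–4 and indiscernibility, for all large $n$ and $m$ the tuples $\bar g^\xi_n$ and $\bar g^\eta_m$ have the same type over $S$ together with the parameters of $\theta^f$. Fix a large $m$, so that also $\bar g^\eta_m\subseteq X$. Then $\theta^f(\bar s^\xi_n,\bar g^\eta_m)$ holds for all large $n$.

If the $S$-parts are empty, this is a solution in $X$. Otherwise $\theta^f(\bar y,\bar g^\eta_m)$ recurs in $S$, and by (13)b it has a solution in $X\cap S$. In both cases $\theta^f$ has a solution in $X$, a contradiction.

Finally, the isomorphism class of a countable structure is Borel. A normal form would thus make $\{I:M_I\approx M_{\mathbb Q}\}$ Borel, which it is not. ∎

## 6 Worlds with Independence

(15) THEOREM: Suppose that $\mathcal W$ is not monadically NIP. There is a Borel assignment of worlds $M_\xi\in\mathbf K(\mathcal W)$ to sequences $\xi\in\mathbb R^N$ such that:

a. if $\sum_m|\xi_m-\eta_m|<\infty$, then $M_\xi\approx M_\eta$;

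b. for every $\eta$ there is $h:N\to N$ such that $M_\xi\le M_\eta$ implies $|\xi_m|\le h(m)$ for all large $m$.

We first find a finite configuration that ties two groups of points together. Using it, we link a sequence of blocks whose sizes are prescribed by $\xi$. We then divide $M_\eta$ into finite layers through which an embedded chain of blocks can advance only at bounded speed. The sizes of the layers bound the growth of $\xi$.

### 6.1 Ties

Take an expansion and a formula $\psi(x,y)$ as in (6)a, and call the expanded vocabulary $\mathcal L^+$. Add countably many Skolem functions. Let $\kappa=\beth_\omega$. Let $I=I_1+I_2+I_3$, where $I_1$ and $I_2$ have order type $\kappa$ and $I_3$ is ordered like the negative integers.

By Ramsey's theorem and compactness, the Skolemized theory has a model $\mathcal U$ generated by an indiscernible sequence $(d_i:i\in I)$ with the following property. For all finite $Z'\subseteq Z\subseteq I$, some $c$ satisfies $\psi(c,d_i)$ for $i\in Z'$ and $\neg\psi(c,d_i)$ for $i\in Z\setminus Z'$. In particular the $d_i$ are distinct.

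Let $B$ be the Skolem hull of $\{d_i:i\in I_3\}$. It is a countable elementary submodel, so it is full. The sequence $(d_i:i\in I_1+I_2)$ is indiscernible over $B$ and disjoint from it. For a tuple $\bar u$ of indices, $d_{\bar u}$ denotes the corresponding tuple of elements.

(16) DEFINITION: A *cut* is a partition $(U^-,U^+)$ of $U$ with
$$B\cup\{d_i:i\in I_1\}\subseteq U^-,\qquad\{d_i:i\in I_2\}\subseteq U^+.$$
A *tie* is a triple $(\theta,\bar a,\bar b)$, where $\theta(\bar x,\bar y)$ is a formula without parameters, $\theta(\bar a,\bar b)$ holds, and $\theta(\bar a,\bar y)$ has no solution in $B$. It *crosses* a pair of sets $(X^-,X^+)$ if $\bar a\subseteq X^-$ and $\bar b\subseteq X^+$.

Note that $\bar b$ is nonempty in any tie. The next proof is a form of the type counting in [She86, BL21].

(17) LEMMA: Every cut is crossed by a tie.

*Proof:* Suppose that no tie crosses $(U^-,U^+)$. Any first-order $\mathcal L^+$-formula $\chi(\bar x;\bar y)$ defines a matrix of truth values, with rows indexed by tuples from $U^-$ and columns by tuples from $U^+$. A matrix with $\lambda$ distinct rows has at most $2^\lambda$ distinct columns, and conversely. So it has fewer than $\kappa$ distinct rows iff it has fewer than $\kappa$ distinct columns. Call it *narrow* in that case. We show that every such matrix is narrow.

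Let $\chi$ be atomic in $\mathcal L$. If $\chi(\bar a,\bar y)$ and $\chi(\bar a',\bar y)$ have the same solutions in $B$, they have the same solutions in $U^+$. Otherwise their symmetric difference would give a crossing tie. So there are at most $2^{\aleph_0}$ distinct rows. A unary predicate gives at most two, and Boolean operations preserve narrowness.

For $\exists z\,\chi$, separate the cases $z\in U^-$ and $z\in U^+$. The first gives a matrix with no more distinct columns than that of $\chi(\bar xz;\bar y)$. The second gives one with no more distinct rows than that of $\chi(\bar x;\bar yz)$. This completes the induction.

Divide each of $I_1$ and $I_2$ into $\kappa$ pairs of consecutive indices. For $\alpha<\kappa$, apply a Skolem term to the four elements indexed by the two $\alpha$th pairs, obtaining $c_\alpha$ such that $\psi(c_\alpha,y)$ takes different values on the two members of each of these pairs. By indiscernibility, it takes equal values on the members of every other pair.

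Thus the $c_\alpha$ have pairwise distinct $\psi$-traces on $U^-$, and also on $U^+$. One side of the cut contains $\kappa$ of them. This contradicts narrowness. ∎

(18) LEMMA: There are $k\ge1$, a finite $K\subseteq B$, a finite set $\Theta$ of formulas $\theta(\bar x,\bar y)$, and a finite set $T$ of $2k$-ary Skolem terms over $B$, including the projections, with the following property. Let $\bar u\bar w$ be an increasing tuple from $I_1+I_2$ with $|\bar u|=|\bar w|=k$, and put
$$D(\bar u\bar w)=\{t(d_{\bar u\bar w}):t\in T\}.$$
Then $D(\bar u\bar w)$ is disjoint from $B$. Moreover, every partition $(D^-,D^+)$ of $K\cup D(\bar u\bar w)$ with $K\cup d_{\bar u}\subseteq D^-$ and $d_{\bar w}\subseteq D^+$ is crossed by a tie whose formula is in $\Theta$.

*Proof:* The cuts form a closed subset of $2^U$, and each tie crosses an open set of them. By Lemma (17) and compactness, finitely many ties suffice to cross every cut. Let $\Theta$ be the set of their formulas, $E$ the set of their entries, and $K=E\cap B$.

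Choose increasing tuples $\bar u$ from $I_1$ and $\bar w$ from $I_2$, of a common length $k\ge1$, such that each element of $E\setminus B$ is the value at $d_{\bar u\bar w}$ of a term over $B$. Include in them every $i\in I_1+I_2$ with $d_i\in E$. Let $T$ consist of the projections and one such term for each element of $E\setminus B$.

For this choice of $\bar u\bar w$, any partition as in the statement extends to a cut. One of our ties crosses that cut. Its entries are in $E$, so it crosses the partition. Indiscernibility over $B$ transfers both conclusions to every other increasing tuple. ∎

### 6.2 Chains of blocks

Identify $N$ with an initial segment of $I_1$. Let $G$ be the union of the sets $D(\bar\imath)$ over all increasing $2k$-tuples $\bar\imath$ from $N$. Obtain $S$ from Lemma (13) applied to $B$, $G$ and $K$.

For $\xi\in\mathbb R^N$, divide $N$ into consecutive blocks $L^\xi_0,L^\xi_1,\dots$ of sizes
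$$\ell_\xi(m)=2k+m+\lfloor|\xi_0|+\dots+|\xi_m|\rfloor .$$
Call $\bar\imath$ *$\xi$-local* if it lies in $L^\xi_m\cup L^\xi_{m+1}$ for some $m$. Define
$$G_\xi=\bigcup\{D(\bar\imath):\bar\imath\text{ is }\xi\text{-local}\},\qquad M_\xi=S\cup G_\xi .$$
The map $\xi\mapsto M_\xi$ into the subsets of the countable set $S\cup G$ is Borel. Each $d_i$ with $i\in N$ belongs to $G_\xi$.

For every $g\in G_\xi$ fix a *name* $(t,\bar\imath)$ with $t\in T$, $\bar\imath$ $\xi$-local and $g=t(d_{\bar\imath})$. Each index occurs in only finitely many names.

(19) LEMMA: $M_\xi$ is full. Every formula over $M_\xi$ that recurs in $M_\xi$ has a solution in $B$.

*Proof:* The indices needed to describe a finite subset of $S\cup G$ can be moved by an increasing map into one block, since the block sizes are unbounded. This embeds the subset in $M_\xi$. So $M_\xi$ is full by (13)a.

Let $\theta$ recur in $M_\xi$. It has a solution $\bar s\bar g$, with $\bar s\subseteq S$ and $\bar g\subseteq G_\xi$, in which all indices naming $\bar g$ exceed all indices naming parameters of $\theta$. Only finitely many elements of $B$ occur in $\theta$, in $\bar s$, or in the terms of $T$. They are generated by finitely many $d_i$ with $i\in I_3$.

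Since $I_3$ has no least element, we can move the indices naming $\bar g$, preserving their order, into $I_3$ below all those $i$. The order type of all the indices involved is unchanged. The resulting tuple is therefore a solution of $\theta$, and it lies in $B$. ∎

### 6.3 Layers

In the next lemma the layers are chosen once, before the full subset is known.

(20) LEMMA: For every $\eta$ there are finite sets $F_0\subseteq F_1\subseteq\cdots$ with union $M_\eta$ such that each full $X\subseteq M_\eta$ has the following property for all large $n$. If $\theta\in\Theta$, $\bar a\subseteq F_n$, and a nonempty tuple $\bar b\subseteq X\setminus F_{n+1}$ satisfies $\theta(\bar a,\bar b)$, then $\theta(\bar a,\bar y)$ recurs in $X$.

*Proof:* Let $r$ bound the number of variables in the formulas of $\Theta$. The *shape* of a tuple from $G_\eta$ consists of the terms in its names and the order type of the concatenation of their index tuples. There are finitely many shapes of length at most $r$.

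Put $F_0=\emptyset$, and suppose that $F_n$ is given. Let $P_n$ be the finite set of elements of $G_\eta$ whose name has an index less than or equal to an index naming some element of $F_n$. By indiscernibility:

($*$) Tuples from $G_\eta\setminus P_n$ with the same shape have the same type over $B\cup F_n$.

Consider all formulas $\theta(\bar a,\bar y_1,\bar g)$ obtained as follows. Take $\theta\in\Theta$ and $\bar a\subseteq F_n$, leave a nonempty part $\bar y_1$ of $\bar y$ free, and fill the other places with a tuple $\bar g$ from $G_\eta\setminus P_n$. By ($*$), these formulas define only finitely many relations on $S$. For each such relation that does not recur in $S$, choose a finite subset of $S$ meeting all its tuples. Let $F_{n+1}$ consist of these subsets, $F_n$, $P_n$, and the $n$th element of $M_\eta$ in a fixed enumeration.

Let $X\subseteq M_\eta$ be full. For large $n$, every shape of length at most $r$ that occurs in $(X\cap G_\eta)\setminus F_n$ occurs in $X\cap G_\eta$ outside every finite set. Fix such an $n$, take $\theta,\bar a,\bar b$ as in the statement, and let $F$ be finite. Write $\bar b=\bar s\bar g$ with $\bar s\subseteq S$ and $\bar g\subseteq G_\eta$.

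If $\bar s$ is nonempty, then $\theta(\bar a,\bar y_1,\bar g)$ recurs in $S$, because its solution $\bar s$ avoids $F_{n+1}$. By (13)b it has a solution $\bar s'$ in $(X\cap S)\setminus F$. If $\bar s$ is empty, let $\bar s'$ be empty too.

Choose $\bar g'$ in $(X\cap G_\eta)\setminus(F\cup P_n)$ with the shape of $\bar g$. By ($*$), the tuple $\bar s'\bar g'$ satisfies $\theta(\bar a,\bar y)$. It lies in $X\setminus F$, as required. ∎

*Proof of Theorem (15):* For a, the hypothesis gives $c\in N$ with
$$\ell_\xi(m)\le\ell_\eta(m)+c\le\ell_\eta(m+c)\quad\text{for all }m.$$
An increasing map sending each $L^\xi_m$ into $L^\eta_{m+c}$ takes local tuples to local tuples. It therefore induces an embedding of $M_\xi$ in $M_\eta$ fixing $S$. The reverse embedding is obtained in the same way.

For b, take the sets $F_n$ for $\eta$ from Lemma (20). Put $C=|K|+|T|+1$ and $h(m)=|F_{(C+1)m}|$. Let $f:M_\xi\to M_\eta$ be an embedding. Its image $X$ is full. Choose $n_0$ so that Lemma (20) applies to $X$ for all $n\ge n_0$, and so that $F_{n_0}$ contains $f(K)$ and every $f(d_i)$ with $i\in L^\xi_0$.

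*Claim.* Let $n\ge n_0$, and let $\bar u\subseteq L^\xi_m$ and $\bar w\subseteq L^\xi_{m+1}$ be increasing $k$-tuples. If $f(d_{\bar u})\subseteq F_n$, then $f(d_{\bar w})$ meets $F_{n+C}$.

Suppose not, and let $D=K\cup D(\bar u\bar w)\subseteq M_\xi$. Since $|D|<C$, there is $p$ with $n\le p<n+C$ such that $f(D)$ misses $F_{p+1}\setminus F_p$. Let $D^-=D\cap f^{-1}(F_p)$ and $D^+=D\setminus D^-$. Then $K\cup d_{\bar u}\subseteq D^-$ and $d_{\bar w}\subseteq D^+$.

By Lemma (18), a tie $(\theta,\bar a,\bar b)$ with $\theta\in\Theta$ crosses this partition. We have $f(\bar a)\subseteq F_p$ and $f(\bar b)\subseteq X\setminus F_{p+1}$. By Lemma (20), $\theta(f(\bar a),\bar y)$ recurs in $X$. Hence $\theta(\bar a,\bar y)$ recurs in $M_\xi$, and by Lemma (19) it has a solution in $B$. This contradicts the definition of a tie, and the claim is proved.

We now show by induction on $m$ that fewer than $k$ indices $i\in L^\xi_m$ have $f(d_i)\notin F_{n_0+Cm}$. This holds for $m=0$. If it holds for $m$, then, since $|L^\xi_m|\ge2k$, some increasing $k$-tuple $\bar u\subseteq L^\xi_m$ has $f(d_{\bar u})\subseteq F_{n_0+Cm}$. The claim then excludes $k$ exceptional indices in $L^\xi_{m+1}$.

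As $f$ is injective, for $m\ge n_0$ we obtain
$$|\xi_m|\le\ell_\xi(m)-k\le|F_{n_0+Cm}|\le h(m).\qquad∎$$

*Proof of Theorem (7)a and b:* Suppose first that $\mathcal W$ is not monadically NIP. By (15)b, for each $\eta$ the set $\{\xi:M_\xi\le M_\eta\}$ is meager in $\mathbb R^N$. The relation $M_\xi\le M_\eta$ is analytic, so it has the Baire property. By the Kuratowski–Ulam theorem it is meager, and so is its converse. Mycielski's theorem gives a nonempty perfect set of sequences whose worlds are pairwise non-embeddable. This proves b.

The translation action of the summable sequences on $\mathbb R^N$ is turbulent. By Hjorth's theorem, a Borel map from $\mathbb R^N$ to countable structures that is constant up to isomorphism on each orbit is constant up to isomorphism on a comeager set [Hjo00, Ch. 3]. An environment for $M_\xi$ can be chosen as a Borel function of $\xi$. So by (15)a a normal form would yield such a map. Then comeagerly many $M_\xi$ would lie in one reading, contrary to the preceding paragraph.

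It remains to consider a world that is monadically NIP but not monadically stable. By (6)b, a quantifier-free formula has the order property in it, and Theorem (14) excludes a normal form. The other assertions of a follow from Proposition (4). ∎

## 7 Categorical Worlds

The upper bound is a short consequence of (6)c and the theory of better-quasi-orders (bqos). Finite quasi-orders are bqos, and bqos are closed under finite products and under enlarging the quasi-order relation. Every bqo is a well-quasi-order. If $Q$ is a bqo, so is $Q^N$, where $(p_n)\le(q_n)$ means that $p_n\le q_{\pi(n)}$ for all $n$, for some strictly increasing $\pi$ [NW68].

*Proof of Theorem (7)c:* For a permutation group $H$ and subsets $X,Y$ of its domain, write $X\preceq_HY$ if some map $X\to Y$ agrees on each finite set with a member of $H$. We show that for $H\in\mathcal H$ this is a bqo with countably many equivalence classes. The one-point group and direct products are immediate.

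Consider $H\wr\mathrm{Sym}(N)$, and let $Q$ be the countable bqo of $\preceq_H$-classes. A subset of the new domain determines a sequence in $Q^N$, and comparison of sequences implies comparison of subsets. So the new relation is a bqo. It suffices to show that $Q^N$ has countably many equivalence classes.

Given $(q_n)$, let $Z$ be the set of elements of $Q$ lying below $q_n$ for infinitely many $n$. Almost all terms belong to $Z$. Otherwise the terms outside $Z$ would have an infinite nondecreasing subsequence, whose first term would be in $Z$. Choose $n_0$ such that $q_n\in Z$ for all $n\ge n_0$.

Two sequences with the same $Z$, the same $n_0$ and the same first $n_0$ terms are equivalent, since their remaining terms can be matched greedily in either direction. The downward closed set $Z$ is determined by the finitely many minimal elements of its complement. So there are countably many classes, and the induction is complete.

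By compactness and the Löwenheim–Skolem theorem, each member of $\mathbf K(\mathcal W)$ embeds in a countable model of $\mathrm{Th}(\mathcal W)$. By categoricity it embeds in $\mathcal W$. Take $H\subseteq\mathrm{Aut}(\mathcal W)$ from (6)c. Since $X\preceq_HY$ implies $X\le Y$, there are countably many readings. ∎

## 8 Related Work

Coordination in the limit was studied in recursion-theoretic terms by Montagna and Osherson [MO99]. The first-order criteria and the source–seeker game used here come from [Ago02], which compares the two criteria on linear orders.

Up to *isomorphism*, the countable structures of a given age in a finite relational vocabulary were counted by Macpherson, Pouzet and Woodrow [MPW92]. The papers [LPSW21, BL22a] count isomorphism types inside one class of mutual embeddability, and they are our source for the problem of counting the classes. Laver's theorem [Lav71] gives the count for linear orders. Louveau and Rosendal showed that embeddability of countable graphs is a complete analytic quasi-order [LR05]. Their conclusion is stronger than ours but concerns particular classes, whereas Theorem (7) applies to each fixed existential theory meeting its hypotheses.

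Several of our tools have earlier sources. Recurrence is the notion of supporting an infinite array, used by Laskowski and Terry [LT20] and in [BL22a]. The latter paper also adjoins indiscernible arrays to a structure without changing its age. The analysis of monadic NIP by finite satisfiability and type counting is due to Shelah [She86] and was developed in [BL21]. That its failure has existential witnesses is shown in [BL22b]. Lemmas (17) and (18) adapt these ideas. The present contribution is the control of arbitrary embeddings by Lemmas (13) and (20), and the resulting Theorems (14) and (15).

## 9 Summary and Future Work

In a countable relational vocabulary, agreement on all finite facts can be completed by negotiation only if the world is monadically stable. For $\aleph_0$-categorical worlds that condition is also sufficient. For worlds that are not monadically NIP, finite agreement leaves continuum many mutually incomparable possibilities.

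Two parts of the classification are not settled here. The first is to determine which monadically stable worlds are negotiable without assuming categoricity. Example (10) shows that a further condition is needed. The second is to determine which unstable, monadically NIP worlds have a perfect set of pairwise inequivalent members of $\mathbf K(\mathcal W)$. In particular, we have not decided whether the converse of (7)b holds for homogeneous worlds in a finite relational vocabulary.
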